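\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand*{\tr}{\operatorname{tr}}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\HH}{\mathbb{H}_k}
\newcommand*{\N}{\mathcal{N}}
\newcommand*{\x}{\mathbf{x}}
\newcommand*{\y}{\mathbf{y}}
\newcommand*{\z}{\mathbf{z}}
\newcommand*{\Lr}{L^2_{\rho_\x}}
\newcommand*{\hS}{\widehat{\Sigma}}

\title{A Second-Moment Perspective on\\ Distillation-based Collaborative Kernel Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

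\maketitle

\begin{abstract}
In distillation-based collaborative learning, parties improve their models by exchanging
predictions on unlabeled public inputs. Park, Hong, and Hwang showed that a kernel version of
this scheme, DCL-KR, is minimax optimal up to a logarithm for any number of heterogeneous
parties. Their proof combines local Rademacher complexities with operator concentration
inequalities. We give a short, self-contained proof that needs neither. A deterministic
inequality compares the output of DCL-KR with any function in the span of the public kernel
sections. A telescoping sum finds a good function in that span, and two variance computations
finish the argument. The proof also gives a stronger statement. It removes the logarithms from
both the rate and the number of public inputs, and it only requires the noise to have bounded
variance.
\end{abstract}

\section{Introduction}
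\label{introduction}

Parties that hold private data often wish to learn together without disclosing their data or
their model parameters. Distillation-based algorithms such as FedMD~\cite{li2019fedmd} address
this with a public set of unlabeled inputs. Each party trains locally, the predictions on the
public inputs are averaged, and each party fits its model to the average.

\citet{park2024kernel} gave a statistical guarantee for the kernel version of this procedure,
which they named \textbf{DCL-KR}. Suppose that there are $n$ private samples in total, that the
target $f^*$ has regularity $r\in[\frac12,1]$, and that the kernel eigenvalues decay like
$j^{-1/s}$. Suppose also that the private input distribution has density at most $B$ with
respect to the public one. Their main result \cite[Theorem~3.4]{park2024kernel} states that,
after a suitable number $T$ of rounds, the model $f_{i,T}$ of every party satisfies
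\begin{equation}\label{original}
  \E\|f_{i,T}-f^*\|_{\Lr}\le C B^r n^{-\frac{r}{2r+s}}\log n
  \qquad\text{if}\qquad n_0\ge n^{\frac1{2r+s}}(\log n)^3 .
\end{equation}
Here $n_0$ is the number of public inputs, and $C$ is independent of $B$, $n$, and the number
of parties.

Their proof of \eqref{original}, the only one we know of, is long. It controls the noise by an
empirical local Rademacher complexity, which is then compared with its population counterpart
through empirical process theory. It controls distillation by approximating the whole unit ball
of the kernel space from the public inputs, which calls for operator concentration. Both steps
prove more than is needed. The noise enters only through a trace, whose expectation can be
bounded term by term. The public inputs only have to approximate the single function $f^*$.

Building on these two observations, this paper makes the following contributions.
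\begin{enumerate}
  \item In Appendix~\ref{proof_main}, we give a complete proof of \eqref{original} whose only
  tools are the spectral theorem, the Cauchy--Schwarz inequality, and the variance of a sum of
  independent terms.
  \item In Section~\ref{theory}, we state the sharper bound that this proof delivers, namely
  $C(n^{-r/(2r+s)}+(B/n_0)^r)$ for every $n_0\ge1$, under weaker assumptions on the noise and
  the eigenvalues.
\end{enumerate}

\section{Related Work}
\label{relatedwork}

\paragraph{Collaborative Kernel Regression}
\citet{su2023non} analyzed federated averaging in a reproducing kernel Hilbert space and showed
that several local steps amount to a block diagonal reweighting of the residuals.
\citet{park2023towards} studied ensemble distillation for kernel ridge regression. The work
closest to ours is \cite{park2024kernel}, which introduced DCL-KR and identified it as
federated averaging followed by a projection. The recurrence in Lemma~\ref{lem_recurrence} is
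due to \cite{park2024kernel,su2023non}, and we derive it again for completeness.
Table~\ref{comparison} compares the two analyses of DCL-KR.

\begin{table}[t]
  \caption{The two analyses of DCL-KR. Neither restricts the number of parties.}
  \label{comparison}
  \centering\small
  \begin{tabular}{l|ll}
    \toprule
    & \citet{park2024kernel} & This paper\\
    \midrule
    noise term & local Rademacher complexity & termwise trace bound\\
    distillation term & operator concentration & telescoping sum\\
    change of norm & operator concentration & one variance\\
    \midrule
    noise condition & exponential moment & bounded variance\\
    eigenvalue condition & upper and lower bounds & upper bound\\
    public inputs & $n^{1/(2r+s)}(\log n)^3$ & $n^{1/(2r+s)}$\\
    rate & $B^rn^{-r/(2r+s)}\log n$ & $B^rn^{-r/(2r+s)}$\\
    \bottomrule
  \end{tabular}
\end{table}

\paragraph{Kernel Regression with Projections}
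With one local step per round, DCL-KR is gradient descent on a Nystr\"om subspace. For
centralized data, optimal rates are known for Nystr\"om ridge regression~\cite{rudi2015less} and
for projected spectral algorithms~\cite{lin2018sketched,wang2026random}. In particular, the rate
of \citet{lin2018sketched} already has no factor $\log n$, given on the order of
$n^{1/(2r+s)}\log n$ centers sampled from the training inputs. The analyses in
\cite{lin2018sketched,rudi2015less} bound the projection error in operator norm by
concentration, and they do not treat local steps.

We borrow two standard devices from the kernel regression literature. One is the pair of scalar
filter bounds for gradient descent~\cite{lin2018sketched,yao2007early}. The other is the
Hilbert--Schmidt deviation in
Lemma~\ref{lem_norm}~\cite{caponnetto2007optimal,guo2017learning,lin2017distributed}. Our
deterministic inequality, Lemma~\ref{lem_compare}, is modeled on C\'ea's lemma for Galerkin
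methods~\cite{cea1964}.

\paragraph{Sequential Interpolation}
\citet{liang2023interpolating} bound the error of minimum norm interpolation by telescoping the
change in squared norm caused by each new point. This already yields the case $r=\frac12$ of
our Lemma~\ref{lem_public}. \citet{griebel2018stochastic} prove expected convergence rates in
the Hilbert space norm for projections onto randomly growing subspaces. To cover all
$r\in[\frac12,1]$ in the norm that we need, we combine the one-step inequality of
\cite{liang2023interpolating} with the orthogonality argument used for greedy
algorithms~\cite{devore1996remarks}. We then sum with polynomial weights, as is common in
stochastic optimization~\cite{lacoste2012simpler}.

\section{DCL-KR: A Second-Moment View}
\label{dclkr}

This section fixes the setting, states the result, and outlines its proof.

\subsection{Preliminaries}
\label{preliminaries}

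Let $\mathcal X\subset\mathbb R^d$ be compact, and let $\rho_{\x,y}$ be a distribution on
$\mathcal X\times\mathbb R$ whose marginal $\rho_\x$ has full support. The target is
$f^*(\x)=\E[y\mid\x]$. Fix a Mercer kernel $k$, and put $k_\x=k(\cdot,\x)$ and
$\kappa^2=\sup_\x k(\x,\x)$. Its reproducing kernel Hilbert space $\HH$ has inner product
$\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The covariance operator
$\Sigma=\int k_\x\otimes k_\x\,d\rho_\x$ satisfies $\langle h,\Sigma h\rangle=\|h\|_{\Lr}^2$.
Choose an orthonormal basis $(\phi_j)$ of $\HH$ with $\Sigma\phi_j=\lambda_j\phi_j$ and
$\lambda_1\ge\lambda_2\ge\cdots$.

The sampling operator of a list of $\ell$ inputs maps $h\in\HH$ to the vector of its values at
those inputs. We equip $\mathbb R^\ell$ with the inner product $\frac1\ell\sum_j v_jw_j$, write
$\|\cdot\|_2$ for its norm, and denote adjoints by $^\top$.

\subsection{DCL-KR Algorithm}
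\label{algorithm}

The pooled private data $D=\{(\x^j,y^j)\}_{j=1}^n$ are i.i.d.\ from $\rho_{\x,y}$. They are
allocated to $m$ parties, and party $i$ receives $n_i$ samples with sampling operator $S_i$ and
label vector $\y_i$. The allocation may depend arbitrarily on the inputs and on randomness
independent of $D$, so the local datasets can be unbalanced and can have disjoint
supports.\footnote{The allocation does not look at the label noise. This convention is implicit
in \cite{park2024kernel}, where it is used in the conditional variance computation of
Appendix~A.2.3. Our Appendix~\ref{allocation} shows that it cannot be dropped.}
The public inputs $Z=\{\z^j\}_{j=1}^{n_0}$ are i.i.d.\ from a distribution $\tilde\rho_\x$ and
independent of $D$. Write $S_Z$ for their sampling operator, $W$ for the span of
$k_{\z^1},\dots,k_{\z^{n_0}}$, and $P$ for the orthogonal projection onto $W$.

Fix a learning rate $\eta\in(0,1/\kappa^2)$ and a number $E\ge1$ of local steps. Starting from
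$f_{i,0}=0$, round $t=0,\dots,T-1$ of DCL-KR~\cite{park2024kernel} has three stages.
\begin{enumerate}
  \item \textbf{Local training.} Party $i$ applies $h\mapsto h-\eta S_i^\top(S_ih-\y_i)$ to
  $f_{i,t}$ a total of $E$ times and obtains $f'_{i,t}$.
  \item \textbf{Averaging.} The server broadcasts $\y_{p,t}=\sum_i\frac{n_i}{n}S_Zf'_{i,t}$.
  \item \textbf{Distillation.} Party $i$ iterates $h\mapsto h-\eta S_Z^\top(S_Zh-\y_{p,t})$ from
  any starting point in $W$. The limit is $f_{i,t+1}$.
\end{enumerate}

\subsection{Theoretical Results}
\label{theory}

We make one assumption each on the noise, the kernel, and the target.

\begin{assumption}\label{noise}
  For all $\x\in\mathcal X$, we have $\E[(y-f^*(\x))^2\mid\x]\le\gamma^2$.
\end{assumption}
\begin{assumption}\label{decay}
  For some $s\in(0,1)$ and $C_s>0$, we have $\lambda_j\le C_sj^{-1/s}$ for all $j$.
\end{assumption}
\begin{assumption}\label{target}
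  For some $r\in[\frac12,1]$ and $R>0$, we have $f^*=\Sigma^{r-1/2}g$ with $\|g\|\le R$.
\end{assumption}

Each of them follows from its counterpart in \cite{park2024kernel}.
\begin{itemize}
  \item That paper assumes $\E[e^V-V-1\mid\x]\le\gamma^2/(2M^2)$ for $V=|y-f^*(\x)|/M$ and some
  $M>0$. This implies Assumption~\ref{noise} because $e^V-V-1\ge V^2/2$.
  \item Assumption~\ref{decay} is the upper half of its two-sided eigenvalue condition.
  \item Assumption~\ref{target} is unchanged.
\end{itemize}

The proof of the following theorem is given in Appendix~\ref{proof_main}.

\begin{theorem}\label{main}
  Suppose that Assumptions~\ref{noise}, \ref{decay}, and \ref{target} hold, and that
  $\rho_\x$ has a density with respect to $\tilde\rho_\x$ satisfying
  \begin{equation}\label{shift}
    \frac{d\rho_\x}{d\tilde\rho_\x}\le B\quad\text{for some } B\in[1,\infty).
  \end{equation}
  Fix $0<c_1\le c_2$. For all $n,n_0,m\ge1$ and every integer $T$ with
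  $c_1n^{\frac1{2r+s}}\le T\le c_2n^{\frac1{2r+s}}$, DCL-KR satisfies
  \[
    \E\|f_{i,T}-f^*\|_{\Lr}\le C\left(n^{-\frac r{2r+s}}+\Bigl(\frac B{n_0}\Bigr)^r\right),
    \qquad i=1,\dots,m,
  \]
  where $C$ depends only on $\kappa,\gamma,s,C_s,r,R,\eta,E,c_1,c_2$.
\end{theorem}

One may take $T=\lceil n^{1/(2r+s)}\rceil$. Substituting $n_0\ge n^{1/(2r+s)}(\log n)^3$ gives
\eqref{original}, and Appendix~\ref{corollary_section} checks that the stopping rule of
\cite{park2024kernel} is covered as well. For fixed $B$ and $n_0\ge n^{1/(2r+s)}$, the bound has
order $n^{-r/(2r+s)}$. This is the minimax rate when the eigenvalue decay is
two-sided~\cite{caponnetto2007optimal}.

\subsubsection{Proof Sketch of Theorem~\ref{main} and Comments}

All parties hold the same model $f_t$. It follows gradient descent on $W$ for a quadratic
function whose Hessian $A$ lies between $\hS$ and $E\hS$, where $\hS$ is the empirical
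covariance of the pooled inputs. These bounds do not involve the allocation, so the number of
parties plays no further role (Appendix~\ref{sec_recurrence}).

We measure the error in the norm induced by $A+\lambda I$, with $\lambda=1/(\eta T)$. In this
norm, the error is at most a constant times the sum of three terms: (I) the distance from $f^*$
to any chosen $u\in W$, (II) a bias, and (III) a noise term. The projection does not appear in
(II) or (III), because restricting a linear functional to a subspace cannot increase its norm
(Appendix~\ref{sec_decomposition}).

For (I), we reveal the public inputs one at a time and interpolate $f^*$. While the residual is
large in $\Lr$, the next input reduces its $\HH$-norm substantially on average, and this cannot
continue for long (Appendix~\ref{sec_first}). Terms (II) and (III) each take one variance
computation (Appendices~\ref{sec_second} and \ref{sec_third}).

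The factor $\log n$ in the rate in \eqref{original} comes from bounding the contributions of the
$T$ rounds separately, which produces a harmonic sum. We add up the rounds before taking norms.
The factor $(\log n)^3$ comes from concentration for the public covariance operator, which we do
not use.

\section{Conclusions}

The guarantee of Park, Hong, and Hwang for DCL-KR follows from a deterministic comparison and
three elementary expectation bounds. The same argument shows that the algorithm attains the
minimax rate with no logarithmic loss, using $n^{1/(2r+s)}$ public inputs.
Appendix~\ref{limitations} describes the limits of the method.

\appendix

\section{Details on Section~\ref{dclkr}}

\subsection{Basic Notions}
\label{basic_notions}

For a positive semidefinite operator $G$ and $\lambda>0$, write $G_\lambda=G+\lambda I$ and
$\|h\|_G=\langle h,Gh\rangle^{1/2}$. By the Cauchy--Schwarz inequality,
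\begin{equation}\label{duality}
  \|v\|_{G_\lambda^{-1}}=\sup\{\langle v,h\rangle:\|h\|_{G_\lambda}\le1\}.
\end{equation}

Since $\frac12\le r\le1$, we have $x^{2r-1}\le(x+\lambda)^{2r-1}\le\lambda^{2r-2}(x+\lambda)$ for
$x\ge0$. Hence Assumption~\ref{target} gives, for all $h\in\HH$ and $\lambda>0$,
\begin{equation}\label{source}
  \lambda\langle f^*,h\rangle\le\lambda R\,\|\Sigma^{r-1/2}h\|
  \le R\lambda^r\|h\|_{\Sigma_\lambda}.
\end{equation}
Assumption~\ref{decay} gives
\begin{equation}\label{dimension}
  \N(\lambda):=\sum_j\min\Bigl(1,\frac{\lambda_j}\lambda\Bigr)
  \le\int_0^\infty\min\Bigl(1,\frac{C_st^{-1/s}}{\lambda}\Bigr)dt
  =\frac{C_s^s}{1-s}\,\lambda^{-s}.
\end{equation}

\subsection{Proof of Theorem~\ref{main}}
\label{proof_main}

Throughout the proof, $\lambda=1/(\eta T)$. Let $S$ and $\y$ be the sampling operator and the
label vector of $D$. Put $\hS=S^\top S=\frac1n\sum_jk_{\x^j}\otimes k_{\x^j}$, so that
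$\E\hS=\Sigma$, and let $\varepsilon=\y-Sf^*$ be the noise vector.

\subsubsection{Recurrence Relation}
\label{sec_recurrence}

Let $Q$ be the symmetric $n\times n$ matrix that is block diagonal with respect to the
allocation, with blocks $Q_i=\sum_{\ell=0}^{E-1}(I-\eta S_iS_i^\top)^\ell$. From
$0\le\eta S_iS_i^\top\le I$ we get $I\le Q\le EI$. Define
\[
  A=S^\top QS,\qquad \xi=S^\top Q\varepsilon .
\]

\begin{lemma}\label{lem_recurrence}
  We have $\hS\le A\le E\hS$ and $\eta A\le I$. All parties hold the same model
  $f_{i,t}=f_t\in W$, and
  \begin{equation}\label{recurrence}
    f_0=0,\qquad f_{t+1}=f_t-\eta P\bigl(A(f_t-f^*)-\xi\bigr).
  \end{equation}
\end{lemma}

\begin{proof}
The bounds on $Q$ give $\hS\le A\le E\hS$. Summing a geometric series gives
$\eta A=\sum_i\frac{n_i}n\bigl(I-(I-\eta S_i^\top S_i)^E\bigr)\le I$.

Suppose that all parties hold $f_t\in W$. A local step multiplies the residual $S_ih-\y_i$ by
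$I-\eta S_iS_i^\top$, so $f'_{i,t}=f_t-\eta S_i^\top Q_i(S_if_t-\y_i)$. The weighted average of
these models is
\[
  \bar f=f_t-\eta S^\top Q(Sf_t-\y)=f_t-\eta\bigl(A(f_t-f^*)-\xi\bigr).
\]
Since $\ker S_Z=W^\perp$, the server broadcasts $S_Z\bar f=S_ZP\bar f$. A distillation step
therefore multiplies $h-P\bar f\in W$ by $I-\eta S_Z^\top S_Z$. On the finite-dimensional space
$W$, this operator has all its eigenvalues in $(0,1)$. Thus $f_{i,t+1}=P\bar f$ for every $i$.
\end{proof}

\subsubsection{Error Decomposition}
\label{sec_decomposition}

\begin{lemma}\label{lem_compare}
  For every $u\in W$,
  \begin{equation}\label{decomposition}
    \|f_T-f^*\|_{A_\lambda}
    \le4\|u-f^*\|_{A_\lambda}+\lambda\|f^*\|_{A_\lambda^{-1}}+2\|\xi\|_{A_\lambda^{-1}}.
  \end{equation}
\end{lemma}

\begin{proof}
Let $G=PA|_W$. This is a self-adjoint operator on $W$ with $0\le\eta G\le I$. The norms
$\|\cdot\|_{G_\lambda}$ and $\|\cdot\|_{A_\lambda}$ agree on $W$, so \eqref{duality} gives
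\begin{equation}\label{restriction}
  \|Pv\|_{G_\lambda^{-1}}=\sup\{\langle v,h\rangle:h\in W,\ \|h\|_{A_\lambda}\le1\}
  \le\|v\|_{A_\lambda^{-1}},\qquad v\in\HH .
\end{equation}
With $b=A(f^*-u)+\xi$, the recurrence \eqref{recurrence} reads
$f_{t+1}-u=(I-\eta G)(f_t-u)+\eta Pb$. Hence
\begin{equation}\label{closed_form}
  f_T-u=q(G)Pb-p(G)u,\qquad p(x)=(1-\eta x)^T,\quad q(x)=\eta\sum_{t=0}^{T-1}(1-\eta x)^t .
\end{equation}
On $[0,1/\eta]$ both polynomials are nonnegative, and
\[
  (x+\lambda)q(x)=1-p(x)+\lambda q(x)\le2,\qquad
  (x+\lambda)p(x)\le\lambda(1+\eta Tx)e^{-\eta Tx}\le\lambda .
\]
Applying these bounds to the eigenvalues of $G$, and then using \eqref{restriction}, we obtain
\[
  \|f_T-u\|_{A_\lambda}
  \le2\|Pb\|_{G_\lambda^{-1}}+\lambda\|u\|_{G_\lambda^{-1}}
  \le2\|b\|_{A_\lambda^{-1}}+\lambda\|u\|_{A_\lambda^{-1}} .
\]
Put $e=u-f^*$, so that $b=\xi-Ae$ and $u=f^*+e$. Both $\|Ae\|_{A_\lambda^{-1}}$ and
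$\lambda\|e\|_{A_\lambda^{-1}}$ are at most $\|e\|_{A_\lambda}$. The right-hand side is therefore
at most $3\|e\|_{A_\lambda}+\lambda\|f^*\|_{A_\lambda^{-1}}+2\|\xi\|_{A_\lambda^{-1}}$, and
\eqref{decomposition} follows from $f_T-f^*=(f_T-u)+e$.
\end{proof}

\subsubsection{Bound of First Term in (\ref{decomposition})}
\label{sec_first}

\begin{lemma}\label{lem_public}
  If $\mu\ge B\kappa^2/n_0$, there is a random $u\in W$, depending only on $Z$, such that
  \[
    \E\|u-f^*\|_{\Sigma_\mu}^2\le27R^2\mu^{2r}.
  \]
\end{lemma}

\begin{proof}
For $1\le j\le n_0+1$, let $e_j$ be the component of $f^*$ orthogonal to
$k_{\z^1},\dots,k_{\z^{j-1}}$, with $e_1=f^*$. Put $a_j=\E\|e_j\|^2$ and
$b_j=\E\|e_j\|_{\Sigma_\mu}^2$. Orthogonality gives $\|e_j\|^2=\langle f^*,e_j\rangle$, so
\eqref{source} yields
\begin{equation}\label{orthogonality}
  \mu a_j\le R\mu^r\sqrt{b_j}.
\end{equation}
An orthogonal projection is a best approximation, so for $j\le n_0$,
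\[
  \|e_{j+1}\|^2\le\bigl\|e_j-\kappa^{-2}e_j(\z^j)k_{\z^j}\bigr\|^2
  \le\|e_j\|^2-\kappa^{-2}e_j(\z^j)^2 .
\]
As $\z^j$ is independent of $e_j$, condition \eqref{shift} gives
$\E\|e_j\|_{\Lr}^2\le B\,\E[e_j(\z^j)^2]\le B\kappa^2(a_j-a_{j+1})$. Thus
\[
  b_j\le\mu n_0(a_j-a_{j+1})+\mu a_j .
\]
Multiply by $j^2$ and sum by parts over $1\le j\le n_0$, dropping the nonpositive boundary term.
Then apply \eqref{orthogonality} and the Cauchy--Schwarz inequality:
\[
  \sum_jj^2b_j
  \le\sum_j\bigl(n_0(2j-1)+j^2\bigr)\mu a_j
  \le3n_0R\mu^r\sum_jj\sqrt{b_j}
  \le3n_0^{3/2}R\mu^r\Bigl(\sum_jj^2b_j\Bigr)^{1/2}.
\]
Hence $\sum_jj^2b_j\le9n_0^3R^2\mu^{2r}$. Since $\sum_jj^2\ge n_0^3/3$, some deterministic index
$j$ has $b_j\le27R^2\mu^{2r}$. Take $u=f^*-e_j$.
\end{proof}

From now on, let $\mu=\max(\lambda,B\kappa^2/n_0)$ and let $u$ be given by
Lemma~\ref{lem_public}. Since $A_\lambda\le E\hS_\mu$ and $u$ is independent of $\hS$,
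\begin{equation}\label{first_bound}
  \E\|u-f^*\|_{A_\lambda}^2\le E\cdot\E\|u-f^*\|_{\Sigma_\mu}^2\le27ER^2\mu^{2r}.
\end{equation}

\subsubsection{Bound of Second Term in (\ref{decomposition})}
\label{sec_second}

Let $\Delta=\lambda^{-1/2}\|\Sigma_\lambda^{-1/2}(\Sigma-\hS)\|_{HS}$, where $\|\cdot\|_{HS}$ is
the Hilbert--Schmidt norm.

\begin{lemma}\label{lem_norm}
  We have $\E\Delta^2\le\kappa^2\N(\lambda)/(n\lambda)$, and
  $\|h\|_{\Sigma_\lambda}\le(1+\Delta)\|h\|_{A_\lambda}$ for all $h\in\HH$.
\end{lemma}

\begin{proof}
The operator $\Sigma_\lambda^{-1/2}\hS$ is the mean of $n$ independent copies of
$(\Sigma_\lambda^{-1/2}k_\x)\otimes k_\x$ with $\x\sim\rho_\x$. Bounding the variance of one copy
by its second moment gives
\[
  n\lambda\,\E\Delta^2\le\E\bigl[\|\Sigma_\lambda^{-1/2}k_\x\|^2\|k_\x\|^2\bigr]
  \le\kappa^2\tr(\Sigma_\lambda^{-1}\Sigma)\le\kappa^2\N(\lambda).
\]
Next, $\hS\le A$ and $\sqrt\lambda\|h\|\le\|h\|_{A_\lambda}$ imply
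\[
  \|h\|_{\Sigma_\lambda}^2
  =\|h\|_{\hS_\lambda}^2
   +\bigl\langle\Sigma_\lambda^{1/2}h,\Sigma_\lambda^{-1/2}(\Sigma-\hS)h\bigr\rangle
  \le\|h\|_{A_\lambda}^2+\Delta\|h\|_{\Sigma_\lambda}\|h\|_{A_\lambda}.
\]
The second claim follows, because $x^2\le1+\Delta x$ forces $x\le1+\Delta$.
\end{proof}

Together with \eqref{duality} and \eqref{source}, this gives
\begin{equation}\label{second_bound}
  \lambda\|f^*\|_{A_\lambda^{-1}}\le(1+\Delta)R\lambda^r .
\end{equation}

\subsubsection{Bound of Third Term in (\ref{decomposition})}
\label{sec_third}

Write $\E_\varepsilon$ for the conditional expectation given the private inputs and the
allocation. Under this conditioning, $S$, $Q$, and $A$ are fixed, and the entries of
$\varepsilon$ are independent and centered with variance at most $\gamma^2$. For fixed $h$ we have
$\langle\xi,h\rangle=\frac1n\sum_j\varepsilon_j(QSh)_j$. Using $Q^2\le EQ$,
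\[
  \E_\varepsilon\langle\xi,h\rangle^2\le\frac{\gamma^2}n\|QSh\|_2^2
  \le\frac{\gamma^2E}n\langle h,Ah\rangle .
\]
Take $h=A_\lambda^{-1/2}\phi_j$, sum over $j$, and take expectations. We have both
$AA_\lambda^{-1}\le I$ and $AA_\lambda^{-1}\le A/\lambda\le E\hS/\lambda$, while
$\E\langle\phi_j,\hS\phi_j\rangle=\lambda_j$. Therefore
\begin{equation}\label{third_bound}
  \E\|\xi\|_{A_\lambda^{-1}}^2
  \le\frac{\gamma^2E}n\sum_j\E\langle\phi_j,AA_\lambda^{-1}\phi_j\rangle
  \le\frac{\gamma^2E}n\sum_j\min\Bigl(1,\frac{E\lambda_j}\lambda\Bigr)
  \le\frac{\gamma^2E^2\N(\lambda)}n .
\end{equation}

\subsubsection{Conclusion}

Put $K=1+\kappa\sqrt{\N(\lambda)/(n\lambda)}$. Lemma~\ref{lem_norm} gives
$\E(1+\Delta)^2\le K^2$ and $\|f_T-f^*\|_{\Lr}\le(1+\Delta)\|f_T-f^*\|_{A_\lambda}$. Insert
\eqref{decomposition} and apply the Cauchy--Schwarz inequality to each of the three terms. By
\eqref{first_bound}, \eqref{second_bound}, and \eqref{third_bound},
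\begin{equation}\label{final_bound}
  \E\|f_T-f^*\|_{\Lr}
  \le K\left(21\sqrt E\,R\mu^r+KR\lambda^r+2\gamma E\sqrt{\frac{\N(\lambda)}n}\right).
\end{equation}
This holds for every $T\ge1$.

For $T$ as in Theorem~\ref{main} we have $\lambda\asymp n^{-1/(2r+s)}$, where implied constants
depend only on the parameters listed there. Then \eqref{dimension} gives
$\N(\lambda)/n\lesssim\lambda^{2r}$. Since $r\ge\frac12$, it follows that
$K\lesssim1+\lambda^{r-1/2}\lesssim1$. Finally, $\mu^r\le\lambda^r+\kappa^{2r}(B/n_0)^r$. So
\eqref{final_bound} becomes
\[
  \E\|f_T-f^*\|_{\Lr}\lesssim n^{-\frac r{2r+s}}+(B/n_0)^r ,
\]
which proves Theorem~\ref{main}. \qed

\subsection{Corollary of Theorem~\ref{main}}
\label{corollary_section}

The following statement contains Theorem~3.4 of \cite{park2024kernel}. It also contains the
corollary in Appendix~A.3 of that paper, which removes $B^r$ from the bound when
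$n_0\ge B^{1+\epsilon}n^{1/(2r+s)}(\log(Bn))^3$.

\begin{corollary}
  In the setting of Theorem~\ref{main}, fix $c>0$. There is a constant $C'$, independent of $B$,
  $m$, $n$, and $n_0$, such that
  \[
    \E\|f_{i,T}-f^*\|_{\Lr}\le
    \begin{cases}
      C'B^rn^{-\frac r{2r+s}} & \text{if } n_0\ge c\,n^{\frac1{2r+s}},\\[2pt]
      C'n^{-\frac r{2r+s}} & \text{if } n_0\ge c\,Bn^{\frac1{2r+s}}.
    \end{cases}
  \]
  In particular, \eqref{original} holds for all $n\ge2$.
\end{corollary}

\begin{proof}
Since $B\ge1$, we can take $C'=C(1+c^{-r})$. For \eqref{original}, choose $c=(\log2)^3$ and use
$\log n\ge\log2$.
\end{proof}

The statement \eqref{original} only asks for some stopping rule, but the particular rule of
\cite{park2024kernel} is admissible too. In our notation it is $T=\lceil1/(\eta E\tau_n)\rceil$,
where $\tau_n>0$ solves $512\kappa^2\N(\tau)=n\tau^{2r}$. The two-sided eigenvalue condition of
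that paper gives $\N(\tau)\asymp\tau^{-s}$ on $(0,\tau_1]$, an interval that contains every
$\tau_n$. Hence $\tau_n\asymp n^{-1/(2r+s)}$ and $T\asymp n^{1/(2r+s)}$.

\section{Details on the Data Allocation}
\label{allocation}

This section is not used in the proof. It shows that DCL-KR, stopped as in
Theorem~\ref{main} or as in \cite{park2024kernel}, can be inconsistent if the allocation is
allowed to depend on the label noise.

Let $\rho_\x=\tilde\rho_\x$ be uniform on $[0,1]$, let $k(x,x')=\min(x,x')$, and let $y$ be a
uniform random sign independent of $x$. Then $f^*=0$ and $\lambda_j=((j-\frac12)\pi)^{-2}$. The
three assumptions of \cite{park2024kernel} hold with $r=1$ and $s=\frac12$, so
$T\asymp n^{2/5}$. Take $m=E=2$ and let $n,n_0\to\infty$. Give party~1 the samples with
$x\le\frac12$ and $y=1$, and give party~2 all the others.

Put $v=\int_0^{1/2}k_x\,dx$, $\Sigma^-=\int_0^{1/2}k_x\otimes k_x\,dx$, and
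$\Sigma^+=\Sigma-\Sigma^-$. With errors of order $n^{-1/2}$ in probability,
\[
  \tfrac{n_1}nS_1^\top\y_1\to\tfrac12v,\quad
  \tfrac{n_2}nS_2^\top\y_2\to-\tfrac12v,\quad
  S_1^\top S_1\to2\Sigma^-,\quad
  S_2^\top S_2\to\tfrac23\Sigma^-+\tfrac43\Sigma^+ .
\]
So $\xi=\sum_i(2I-\eta S_i^\top S_i)\frac{n_i}nS_i^\top\y_i$ converges at the same rate to
$\bar\xi=\frac{2\eta}3(\Sigma^+-\Sigma^-)v$. This limit is nonzero, because
$\langle\bar\xi,k_1-k_{1/2}\rangle>0$. Since $\eta<1$ and $0\le v\le1$, it also satisfies
$\langle\bar\xi,h\rangle\le\|h\|_{\Lr}$ for all $h\in\HH$.

Taking $u=0$ in the deterministic identity \eqref{closed_form} gives $f_T=q(G)P\xi$, with
$\eta\le q\le\eta T$ on $[0,1/\eta]$. Hence
\[
  \eta\|P\xi\|^2\le\langle f_T,\xi\rangle\le\|f_T\|_{\Lr}+\eta T\|\xi\|\,\|\xi-\bar\xi\| .
\]
The last term is of order $n^{-1/10}$ in probability. The public inputs become dense in $[0,1]$,
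so the left-hand side tends to $\eta\|\bar\xi\|^2>0$ in probability. Therefore
$\liminf\E\|f_T-f^*\|_{\Lr}>0$.

\section{Limitations and Future Works}
\label{limitations}

\paragraph{Tail Bounds}
Like \eqref{original}, Theorem~\ref{main} bounds the expected error. Second moments alone do not
give exponential tail bounds.

\paragraph{Local Steps and Regularity}
As in \cite{park2024kernel}, the constant depends on $E$, and $r$ is restricted to
$[\frac12,1]$. We have not optimized the dependence on $E$. Other values of $r$ would require a
replacement for \eqref{source}.

\end{document}
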